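# A Short Convergence Proof for the Linearized Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang and So introduced a linearized proximal ADMM (LP-ADMM) for Wasserstein distributionally robust logistic regression. Their main theorem states that the method converges, with ergodic rate $\mathcal O(1/K)$, once the penalty $\rho$ exceeds $(\sqrt3+1)L_f$. We derive both conclusions, over a larger range of penalties, from one inequality for a sum of three squares. The idea is to keep the gradient term that smoothness adds to the convexity inequality. Together with the usual ADMM residual, this term pays for the linearization error. Two details of the original statement are false as printed, and we give counterexamples and repair both. The same argument shows that the exact range of convergence is $\rho>2L_f$.

## 1 Introduction

Wasserstein distributionally robust logistic regression has an exact convex reformulation [11]. Li, Huang and So [6] solve it by a one-dimensional search, each step of which is a problem of the form

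$$\min_{x,y}\ F(x,y)=f(y)+P(y)+g(x)\quad\text{s.t.}\quad Ax-y=0. \tag{1.1}$$

Here $f$ is convex with $L_f$-Lipschitz gradient, $P$ is convex, and $g$ is the indicator of a norm ball. Their LP-ADMM linearizes $f$ and omits the customary proximal term $\frac\eta2\|y-y^k\|^2$. Their main result [6, Theorem 4.2] asserts that for $\rho>(\sqrt3+1)L_f$ the iterates $(x^k,y^k,w^k)$ converge to a KKT point, and that the averages of the first $K$ iterates satisfy

$$F(\bar x^K,\bar y^K)-F(x^*,y^*)\le\frac{\frac1{2\rho}\|w^0\|^2+\frac\rho2\|y^0-y^*\|^2+c\|y^1-y^0\|^2}{K},\qquad c=\frac{\rho-2L_f}4. \tag{1.2}$$

The difficulty is that linearization costs $\frac{L_f}2\|y^{k+1}-y^k\|^2$ per step, and no proximal term is there to absorb it. The analyses of ADMM with indefinite proximal terms require $\eta\ge L_f/2$; see [7, Lemma 3.3] and [12, Assumption 2.2]. The short proof of Lu and Yang [8] requires the metric of the method to dominate the linearization error, which the singular ADMM metric does not do. Mei et al. [9] treat $\eta=0$ with $P=0$, $A=I$ and weakly convex $g$, and obtain subsequential convergence.

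The only proof for (1.1) that we know is the one in [6]. It derives a recursion between consecutive step lengths and a function-value estimate with Bregman divergences. A second estimate produces a Lyapunov function with a negative Bregman term, which is then corrected using the recursion. Finally, a leftover Bregman term is discarded for large $K$.

In this paper, we bound the step directly by quantities that the one-step estimate already subtracts. This removes the recursion, the Bregman terms and the second estimate. One inequality remains, with a free multiplier $w$. Taking $w=w^*$ gives convergence, and taking $w=0$ gives the rate for every $K$.

The ingredients are known. The quadratic identity for ADMM and the comparison of consecutive $y$-updates are classical [1, 4], and both are used in [6]. Retaining a squared gradient difference is familiar from three-operator splitting [2, 3]. Our contribution is to use that term to control the step of LP-ADMM.

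The statement in [6] needs two repairs, and Section 4 shows that neither can be avoided.

- If $A$ has a kernel, the $x$-update may have many solutions and $x^k$ need not converge. We prove that $(Ax^k,y^k,w^k)$ always converges and that every cluster point is a KKT point. The full sequence converges when $A$ is injective.
- For arbitrary starting points, (1.2) is false when $(\sqrt3+1)L_f<\rho<3L_f$. We prove it with $L_f/2$ in place of $c$ over the whole range, which is at least as strong as (1.2) when $\rho\ge4L_f$. We also recover the coefficient $c$ over the whole range, either from a consistent start or after shifting the index by one.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $A\in\mathbb R^{N\times n}$. The function $P:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $g$ is the indicator of a closed ball $\mathcal B\subset\mathbb R^n$ of some norm. The assumptions are those of [6].

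**Assumption 2.1.** Problem (1.1) has a KKT point, that is, a triple $(x^*,y^*,w^*)$ with
$$A^Tw^*\in\partial g(x^*),\qquad -w^*-\nabla f(y^*)\in\partial P(y^*),\qquad Ax^*=y^*. \tag{2.1}$$

**Assumption 2.2.** The function $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L_f$-Lipschitz with $L_f>0$.

We use two textbook facts. The subdifferential of a closed proper convex function is monotone and has a closed graph. Also, by [10, Theorem 2.1.5], for all $u,v$,

$$\frac1{2L_f}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\frac{L_f}2\|u-v\|^2. \tag{2.2}$$

Fix any KKT point and define the gap
$$G(x,y;w)=F(x,y)-F(x^*,y^*)-\langle w,Ax-y\rangle .$$
By (2.1), the convex function $G(\cdot,\cdot\,;w^*)$ is minimized at $(x^*,y^*)$, so it is nonnegative.

## 3 LP-ADMM and Its Convergence Analysis

**Algorithm 1 (LP-ADMM with constant penalty [6]).** From any $(x^0,y^0,w^0)$, iterate
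$$\begin{aligned}
x^{k+1}&\in\arg\min_x\Big\{\tfrac\rho2\big\|Ax-y^k-\tfrac1\rho w^k\big\|^2+g(x)\Big\},\\
y^{k+1}&=\arg\min_y\Big\{\tfrac\rho2\big\|y-Ax^{k+1}+\tfrac1\rho\big(w^k+\nabla f(y^k)\big)\big\|^2+P(y)\Big\},\\
w^{k+1}&=w^k-\rho\,(Ax^{k+1}-y^{k+1}).
\end{aligned}$$

Dividing $f$, $P$ and all multipliers by $\rho$ leaves $x^k$ and $y^k$ unchanged. In Proposition 3.1 and in all proofs we therefore take $\rho=1$, and write $L=L_f/\rho$ for the resulting Lipschitz constant. Put

$$r^k=Ax^{k+1}-y^k,\qquad d^k=y^{k+1}-y^k,\qquad a^k=\nabla f(y^k)-\nabla f(y^*),\qquad a^{-1}=0 .$$

The three updates say that

$$A^T(w^k-r^k)\in\partial g(x^{k+1}),\qquad -w^{k+1}-\nabla f(y^k)\in\partial P(y^{k+1}),\qquad w^{k+1}-w^k=d^k-r^k. \tag{3.1}$$

Define the energy and the dissipation by

$$E_k(w)=\|y^k-y^*\|^2+\|w^k-w\|^2+\frac{\|a^{k-1}\|^2}{2L},\qquad S_k=\|r^k\|^2+\frac{\|a^k\|^2}{2L}+\frac{\|a^{k-1}\|^2}{2L}.$$

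**Proposition 3.1.** *The iterates have the following properties.*

*(a) For $k\ge0$ and every $w$,* $\quad 2G(x^{k+1},y^{k+1};w)\le E_k(w)-E_{k+1}(w)-S_k+L\|d^k\|^2$.

*(b) For $k\ge1$,* $\quad\|d^k\|^2\le(1+4L)S_k$.

*Proof.* (a) Let $z=y^{k+1}-y^*$ and $e=w^{k+1}-w^k=y^{k+1}-Ax^{k+1}$. Then $A(x^{k+1}-x^*)=z-e$ and $w^k-r^k=w^{k+1}-d^k$. The subgradients in (3.1), and the two sides of (2.2) at $v=y^k$, give

$$\begin{aligned}
g(x^{k+1})-g(x^*)&\le\langle w^{k+1}-d^k,\ z-e\rangle,\\
P(y^{k+1})-P(y^*)&\le-\langle w^{k+1}+\nabla f(y^k),\ z\rangle,\\
f(y^{k+1})-f(y^*)&\le\langle\nabla f(y^k),z\rangle+\tfrac L2\|d^k\|^2-\tfrac1{2L}\|a^k\|^2 .
\end{aligned}$$

Add these, add $\langle w,e\rangle$ to both sides, and double. The left side becomes $2G(x^{k+1},y^{k+1};w)$. The inner products on the right total

$$-2\langle d^k,z\rangle-2\langle e,w^{k+1}-w\rangle+2\langle d^k,e\rangle=\|z-d^k\|^2-\|z\|^2+\|w^k-w\|^2-\|w^{k+1}-w\|^2-\|d^k-e\|^2 .$$

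Since $z-d^k=y^k-y^*$ and $d^k-e=r^k$, this is (a).

(b) By (3.1) and monotonicity of $\partial P$ at $y^{k+1}$ and $y^k$, we have $\langle r^k-a^k+a^{k-1}-d^k,\,d^k\rangle\ge0$. Hence

$$\|d^k\|\le\|r^k\|+\|a^k\|+\|a^{k-1}\|. \tag{3.2}$$

Now apply Cauchy–Schwarz with weights $1,2L,2L$. ∎

The main theorem follows by choosing $w$. Its hypothesis is weaker than that of [6], because $(1+\sqrt{17})/2\approx2.56$ and $\sqrt3+1\approx2.73$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\rho>\frac{1+\sqrt{17}}2L_f$. Write $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ and $\bar y^K=\frac1K\sum_{k=1}^Ky^k$.*

*(a) The sequence $(x^k,y^k,w^k)$ is bounded, all its cluster points are KKT points, and $(Ax^k,y^k,w^k)$ converges. If $A$ is injective, then $(x^k,y^k,w^k)$ converges to a KKT point.*

*(b) For every KKT point and every $K\ge1$,*
$$F(\bar x^K,\bar y^K)-F(x^*,y^*)\le\frac{\frac1{2\rho}\|w^0\|^2+\frac\rho2\|y^0-y^*\|^2+\Delta}{K},\qquad \Delta=\frac{L_f}2\|y^1-y^0\|^2-\frac\rho2\|Ax^1-y^0\|^2 .$$

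*Proof.* The hypothesis says that $\delta=1-L(1+4L)$ is positive. By Proposition 3.1,

$$2G(x^{k+1},y^{k+1};w)+\delta S_k\le E_k(w)-E_{k+1}(w)\qquad(k\ge1). \tag{3.3}$$

(a) Take $w=w^*$, so that $G\ge0$. Then $E_k(w^*)$ is nonincreasing for $k\ge1$, and $S_k\to0$. Hence the iterates are bounded (recall that $x^k\in\mathcal B$), and $r^k,d^k\to0$.

Suppose that $(x^{k+1},y^{k+1},w^{k+1})\to(\hat x,\hat y,\hat w)$ along a subsequence. Then $(y^k,w^k)\to(\hat y,\hat w)$ along it too, and $A\hat x=\hat y$. Passing to the limit in (3.1) shows that $(\hat x,\hat y,\hat w)$ is a KKT point.

Now use this point as $(x^*,y^*,w^*)$. The energy $E_{k+1}(\hat w)$ is nonincreasing and tends to $0$ along the subsequence, so it tends to $0$. Thus $(y^k,w^k)\to(\hat y,\hat w)$ and $Ax^{k+1}=y^k+r^k\to A\hat x$. If $A$ is injective, then $x^k\to\hat x$.

(b) Take $w=0$. Adding Proposition 3.1(a) for $k=0$ to (3.3) for $1\le k<K$ gives
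$$2\sum_{k=1}^K\big(F(x^k,y^k)-F(x^*,y^*)\big)\le\|w^0\|^2+\|y^0-y^*\|^2+L\|d^0\|^2-\|r^0\|^2 .$$
Apply Jensen's inequality and undo the scaling. ∎

**Remark 3.3 (the coefficient $c$).** If $\rho\ge4L_f$, then $L_f/2\le c$, so (1.2) holds from every starting point. For all $\rho>(\sqrt3+1)L_f$ we have the following implication, checked in Appendix A:

$$-w^0-\nabla f(y^{-1})\in\partial P(y^0)\ \text{ for some point }y^{-1}\quad\Longrightarrow\quad\Delta\le c\|y^0-y^{-1}\|^2. \tag{3.4}$$

If the start is consistent, meaning that $-w^0\in\nabla f(y^0)+\partial P(y^0)$, we may take $y^{-1}=y^0$. Then (1.2) holds even without its last term.

From an arbitrary start, (3.1) shows that $(y^1,w^1)$ satisfies the hypothesis of (3.4) with predecessor $y^0$. So the objective gap at the average of iterates $2,\dots,K+1$ is at most
$$\frac1K\Big(\frac1{2\rho}\|w^1\|^2+\frac\rho2\|y^1-y^*\|^2+c\|y^1-y^0\|^2\Big).$$
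The unshifted form (1.2) arises in [6] from using at $k=0$ an estimate, their Proposition 4.1(a), that is proved only for $k\ge1$.

## 4 Sharpness Results

The proof of Theorem 3.2 is complete and does not depend on this section. Here we show that the two repairs are needed, and we find the exact range of penalties. The proofs are in Appendix A.

### 4.1 Convergence of the $x$-Iterates

Take $A=(1\ \ 0)$, $\mathcal B=[-1,1]^2$, $f(y)=y^2/2$ and $P=0$. The $x$-update leaves the second coordinate free in $[-1,1]$, so it may equal $(-1)^k$. Convergence of $x^k$ therefore needs a hypothesis on $A$ or a rule for breaking ties. The natural rule works for the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls considered in [6].

**Proposition 4.1.** *In Theorem 3.2, let $\mathcal B$ be a polytope or a Euclidean ball, and let each $x$-update return the minimizer of least Euclidean norm. Then $(x^k,y^k,w^k)$ converges to a KKT point for every $A$.*

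### 4.2 The Coefficient of the First Step

**Proposition 4.2.** *Let $\rho,L_f>0$ and $\gamma<L_f/4$. There are an instance of (1.1) with $A=I_2$ and a starting point for which (1.2), with $\gamma$ in place of $c$, fails for all large $K$. In particular, (1.2) itself can fail whenever $\rho<3L_f$.*

Thus the coefficient $L_f/2$ in Theorem 3.2 is within a factor of two of the best possible.

### 4.3 The Range of the Penalty Parameter

**Proposition 4.3.** *If $\rho>2L_f$, then the conclusions of Theorem 3.2(a) hold, and $F(\bar x^K,\bar y^K)-F(x^*,y^*)\le C/K$ for some $C$ independent of $K$. If $0<\rho\le2L_f$, then $(y^k,w^k)$ can fail to converge.*

## 5 Conclusion and Future Work

The convergence and the ergodic rate of LP-ADMM both follow from inequality (3.3). A change of weights in the same argument reaches the exact threshold $\rho=2L_f$. We have not decided whether the printed coefficient $c$ is valid from every starting point when $3L_f\le\rho<4L_f$. Our analysis, like that of [6], is for a constant penalty, and it would be useful to extend it to the increasing penalties used in their experiments.

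## Appendix A: Technical Proofs

This appendix proves the supplementary claims in Remark 3.3 and Section 4. As before, $\rho=1$ and $L=L_f/\rho$.

### Proof of (3.4)

Monotonicity of $\partial P$ at $y^1$ and $y^0$ gives, as in (3.2), $\|d^0\|\le\|r^0\|+L\|y^0-y^{-1}\|$. Hence
$$\Delta\le\big(L-\tfrac12\big)\|r^0\|^2+L^3\|y^0-y^{-1}\|^2 .$$
The condition $\rho>(\sqrt3+1)L_f$ reads $2L^2+2L<1$. It implies $L<\frac12$ and $L^3\le L^2/2\le(1-2L)/4=c$. ∎

### Proof of Proposition 4.1

The objective of the $x$-update is strictly convex in $Ax$. So $x^k$ is the least-norm point of $X_k=\{x\in\mathcal B:Ax=Ax^k\}$. For a Euclidean ball this point is $A^\dagger(Ax^k)$, which converges.

For a polytope, let $x^\circ$ be the least-norm point of $X=\{x\in\mathcal B:Ax=\hat y\}$, where $\hat y=\lim Ax^k$. Hoffman's theorem [5] says that the distance to the solution set of a consistent linear system is at most a constant times the constraint violation, with the constant independent of the right-hand side. Thus $\operatorname{dist}(x^\circ,X_k)\le H\|\hat y-Ax^k\|\to0$ for some $H$, and so $\limsup\|x^k\|\le\|x^\circ\|$. Every cluster point of $x^k$ lies in $X$, and therefore equals $x^\circ$. ∎

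### Proof of Proposition 4.2

After scaling, $\gamma<L/4$. When $A=I$, translating $x$ and $y$ by a common vector changes neither the algorithm nor (1.2). We may therefore take $\mathcal B$ to be any square in the plane.

For $R\ge1$ and an integer $M\ge2$, put
$$\mu=\frac{L}{1+1/(4R^2)},\qquad T=R+\frac{1+\mu/4}{R},\qquad\varepsilon=\frac TM .$$
Write $y=(t,v)$ and define
$$f(t,v)=\frac\mu2\max\Big\{v-\frac t{2R},\,0\Big\}^2,\qquad P(t,v)=\begin{cases}\varepsilon t,&t\ge0,\ v=0,\\+\infty,&\text{otherwise.}\end{cases}$$
Then $\nabla f$ is $L$-Lipschitz, and $\operatorname{prox}_P(t,v)=(\max\{t-\varepsilon,0\},0)$. Let $\mathcal B$ be a square in the half-plane $\{v\le t/R\}$ that contains the point $(R,1)$ and the segment $[0,2T]\times\{0\}$. The triple $(0,0,0)$ is a KKT point, with objective value $0$.

Start from $y^0=(R,1)$ and $w^0=(-1/R,1)$. Since $w^0$ is an outer normal to $\mathcal B$ at $y^0$, we get $x^1=y^0$. Since $\nabla f(y^0)=\frac\mu2(-\frac1{2R},1)$, we then get
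$$y^1=(T-\varepsilon,\,0),\qquad w^1=\Big(\frac\mu{4R}-\varepsilon,\,0\Big).$$
Inductively, for $1\le k<M$ we have $\nabla f(y^k)=0$ and $y^k+w^k\in[0,2T]\times\{0\}$, so
$$x^{k+1}=y^k+w^k,\qquad y^{k+1}=\operatorname{prox}_P(y^k)=(T-(k+1)\varepsilon,\,0),\qquad w^{k+1}=(-\varepsilon,0).$$

Every $y^k$ with $k\ge1$ lies on the ray $\operatorname{dom}P$, where $f+P=\varepsilon t$ is linear and nonnegative. Hence, for all $K\ge M$,
$$K\,F(\bar x^K,\bar y^K)\ge\varepsilon\sum_{k=1}^M(T-k\varepsilon)=\frac{T^2}2\Big(1-\frac1M\Big). \tag{A.1}$$
The numerator in (1.2), with $\gamma$ in place of $c$, equals
$$\frac{R^2}2+1+\frac1{2R^2}+\gamma\big(1+(T-R-\varepsilon)^2\big). \tag{A.2}$$

Let $M\to\infty$ and then $R\to\infty$. We have $T-R\to0$ and $(T^2-R^2)/2\to1+L/4$. So the right side of (A.1) minus (A.2) tends to $L/4-\gamma>0$, and suitable finite $R$ and $M$ give the required instance. Finally, $c<L/4$ exactly when $L>1/3$. ∎

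For a concrete violation of (1.2), take $L=0.365$, $R=1$ and $M=1000$. Then $1/L>\sqrt3+1$, $c=0.0675$ and $T=2.073$. The right side of (A.1) exceeds $2.1465$, while (A.2) with $\gamma=c$ is below $2.1453$.

### Proof of Proposition 4.3

Let $L<\frac12$. The subgradient inequalities from (2.1), together with the left inequality in (2.2), sharpen $G\ge0$ to
$$2G(x^{k+1},y^{k+1};w^*)\ge\|a^{k+1}\|^2/L .$$
Put $b_k=(\|a^k\|^2+\|a^{k-1}\|^2)/L$ and
$$\tilde E_k=\|y^k-y^*\|^2+\|w^k-w^*\|^2+b_k,\qquad\tilde S_k=\|r^k\|^2+b_k .$$
Proposition 3.1(a) now gives $\tilde E_{k+1}\le\tilde E_k-\tilde S_k+L\|d^k\|^2$. For $k\ge1$, (3.2) and Cauchy–Schwarz give $\|d^k\|^2\le(1+2L)\tilde S_k$.

Since $L(1+2L)<1$, the proof of Theorem 3.2(a) applies with $\tilde E_k$ and $\tilde S_k$. It also shows that $\sum_k\|d^k\|^2<\infty$. Summing Proposition 3.1(a) with $w=0$ and using Jensen's inequality gives the rate, with $2C=E_0(0)+L\sum_k\|d^k\|^2$. This last step is an instance of the residual-to-gap principle of [2].

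Now let $L\ge\frac12$. Take $A=(1,0)^T$, $\mathcal B=[-1,1]$, $P=0$ and $f(y)=\frac L2\|y\|^2$ on $\mathbb R^2$. The second coordinates of the iterates satisfy
$$\begin{pmatrix}y_2^{k+1}\\w_2^{k+1}\end{pmatrix}=\begin{pmatrix}-L&-1\\-L&0\end{pmatrix}\begin{pmatrix}y_2^k\\w_2^k\end{pmatrix}.$$
The characteristic polynomial $\lambda^2+L\lambda-L$ takes the value $1-2L\le0$ at $\lambda=-1$, so it has a real root $\lambda\le-1$. Starting from a corresponding eigenvector gives a sequence that does not converge. ∎
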